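# ReFACTor under Linear Column-Sparsity: Guarantees for Every Rank and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

ReFACTor estimates a column-sparse matrix from noisy data by keeping the $t$ largest of the $n$ columns of the Truncated Singular Value Decomposition (TSVD). Gavish, Schweiger, Rahmani and Halperin proved that it improves on TSVD for a sufficiently strong rank-one signal with $t=O(n/\log n)$. We prove that it does so whenever $t\le c_0n$, for an absolute constant $c_0$, with no assumption on the rank, the signal strength or the shape of the matrix. In rank one we determine the exact fraction $t/n$ at which the guarantee ends; numerically it is $0.407$. Above this fraction there are signals on which ReFACTor is worse than TSVD. We also find the exact signal strength below which a rank-one signal is safe at every sparsity fraction, and show that the restriction on sparsity disappears as the rank grows.

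## 1 Introduction

A standard way to recover an $m$-by-$n$ matrix $X$ of low rank from a noisy observation $Y=X+Z$ is to expand $Y=\sum_i y_i\mathbf u_i\mathbf v_i^\top$, with singular values $y_1\ge y_2\ge\cdots$, and report the TSVD
$$\hat X_r=\sum_{i=1}^r y_i\mathbf u_i\mathbf v_i^\top .$$

**Column sparsity.** In applications such as DNA methylation [2], at most $t$ columns of $X$, the *active* ones, are nonzero. TSVD fills the other columns with noise. Erasing that noise helps, but any rule for doing so may also erase active columns.

**The algorithm.** The ReFACTor estimator $\hat X^{RF}_{r,t}$ of Gavish, Schweiger, Rahmani and Halperin [1] is defined as follows, where $[A]_j$ denotes column $j$ of $A$.

1. Form $\hat X_r$.
2. Give column $j$ the score $\langle[\hat X_r]_j,[Y]_j\rangle=\|[\hat X_r]_j\|^2$.
3. Retain the $t$ columns of $\hat X_r$ with the highest scores, and replace the others by zero.

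**Known guarantees.** The analysis in [1] treats a rank-one signal $x\mathbf a\mathbf b^\top$ in noise of variance $1/n$, with $x>\sqrt{1+2\sqrt\beta}$ and $\beta=m/n$. With probability $1-O(1/n)$, ReFACTor is at least as accurate as TSVD if $b_j^2>C\log n/n$ on the active columns (Theorem 1 there), or if $t\le C_0n/\log n$ (Theorem 3 there). Since $\|\mathbf b\|=1$, the first condition also forces $t=O(n/\log n)$. The cases $r>1$ and $t>n/\log n$ are posed in [1] as open problems, and simulations there suggest an improvement at every sparsity level. We know of no later work that extends these guarantees.

**Connections with sparse PCA and matrix denoising.** Coordinate selection for PCA was analyzed by Johnstone and Lu [3]. Yang, Ma and Buja [4] obtain nearly minimax rates for sparse low-rank denoising, under a lower bound on the signal. Rates of this kind do not compare two estimators on a given signal. Leeb [5] proves such a comparison for a denoiser built on prescribed blocks of coordinates.

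Montanari and Venkataramanan [6] and Zhong, Su and Fan [7] denoise empirical singular vectors by treating them as signal plus Gaussian noise, for a fixed number of spikes above the spectral phase transition. We use the same viewpoint for our sharp thresholds, in a form that needs no assumption on the spikes. It is classical that thresholding can increase the risk at a moderately large mean [8]. Our question is when this effect outweighs the gain on the zero columns.

**Synopsis.** Theorem 1 removes the assumptions on rank and signal strength, together with the factor $\log n$. Theorem 2 gives sharp constants and shows that an improvement at every sparsity level is false in general. Theorems 3 and 4 describe two regimes in which it is true.

## 2 Setup and notation

We rescale the model of [1] so that $Z_{ij}\stackrel{\rm iid}{\sim}\mathcal N(0,1)$. The rank-one signal of [1] then reads $X=\sqrt n\,x\,\mathbf a\mathbf b^\top$. Let $1\le r\le\min(m,n)$ and $1\le t<n$. The matrix $X$ is deterministic, and after reordering its nonzero columns lie in $S=\{1,\dots,t\}$. Put $N=\{t+1,\dots,n\}$. We assume nothing about $\operatorname{rank}X$ unless we say so.

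Write $[A]_J$ for the submatrix with columns in $J$, and $\|A\|$ for the operator norm. Let $U=(\mathbf u_1,\dots,\mathbf u_r)$, chosen as a function of $YY^\top$, so that $\hat X_r=UU^\top Y$. Let $D$ be the set of $n-t$ discarded columns, with ties broken by index. The *gain* of ReFACTor and the *oracle gain* are
$$G=\|\hat X_r-X\|_F^2-\|\hat X^{RF}_{r,t}-X\|_F^2,\qquad \Omega=\|U^\top[Z]_N\|_F^2 .$$
Thus $\Omega$ is the gain obtained by discarding exactly the columns in $N$.

In asymptotic statements $n\to\infty$, and $m,t,X$ are arbitrary sequences obeying the hypotheses. The conclusions are therefore uniform over such signals.

## 3 The cost of a missed column

Expanding the squares gives
$$G=\sum_{j\in D}\Big(\|U^\top[Y]_j\|^2-2\big\langle U^\top[Y]_j,U^\top[X]_j\big\rangle\Big).\tag{1}$$
To motivate our threshold, imagine that $U$ is not random. Then $U^\top[Y]_j$ has the form $\mathbf W\sim\mathcal N(\boldsymbol\theta,I_r)$, and the column is discarded when $\|\mathbf W\|^2$ falls below some level $T>0$. Put $s=\|\boldsymbol\theta\|^2$ and
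$$F_d(s)=\Pr\{\chi^2_d(s)\le T\},\qquad q=1-F_r(0),$$
where $\chi^2_d(s)$ has $d$ degrees of freedom and noncentrality $s$. The dependence on $T$ is suppressed. Two identities from the theory of pre-test estimators [8] are
$$\mathbb E\big[\mathbf W;\|\mathbf W\|^2\le T\big]=\boldsymbol\theta F_{r+2}(s),\qquad \mathbb E\big[\|\mathbf W\|^2;\|\mathbf W\|^2\le T\big]=rF_{r+2}(s)+sF_{r+4}(s).\tag{2}$$
On average, then, a zero column gains $rF_{r+2}(0)$ and an active column loses
$$\ell(s)=(2s-r)F_{r+2}(s)-sF_{r+4}(s).$$

ReFACTor misses as many active columns as it retains zero columns. If a fraction $\varepsilon$ of the columns are active, all with the same $s$, this balance reads $\varepsilon F_r(s)=(1-\varepsilon)q$. Accordingly, call a pair $(s,T)$ *harmful* if
$$\frac{\ell(s)}{F_r(s)}>\frac{rF_{r+2}(0)}{q},\tag{3}$$
and define
$$\varepsilon_r=\inf\Big\{\frac{q}{q+F_r(s)}:\ (s,T)\text{ is harmful}\Big\}.\tag{4}$$

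## 4 Main results

**Theorem 1. ReFACTor is better under linear sparsity, for every signal.** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1/100$ and $t\le\varepsilon n$. For all $m,n,r$ and every $X$ with at most $t$ nonzero columns, with probability at least $1-5e^{-\varepsilon n}$,*
$$G\ge\Big(1-C\sqrt{\varepsilon\log(1/\varepsilon)}\Big)\Omega\qquad\text{and}\qquad\Omega\ge(1-3\sqrt\varepsilon)\,rn .$$
*In particular, there is an absolute constant $c_0>0$ such that, if $t\le c_0n$, then with probability at least $1-5e^{-c_0n}$,*
$$\|\hat X^{RF}_{r,t}-X\|_F^2\le\|\hat X_r-X\|_F^2-\tfrac12rn .$$

This contains Theorems 1 and 3 of [1]. The parameter $t$ need only bound the number of active columns, and $r$ need not equal the rank of $X$. The next result shows that the order $n$ cannot be improved to all $t<n$, and gives the best constant in the rank-one setting of [1].

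**Theorem 2. The sharp sparsity threshold.** *Fix $r\ge1$. Then $c_0\le\varepsilon_r<1$, and the following hold.*

*(a) Suppose $\operatorname{rank}X\le r$ and $\limsup t/n<\varepsilon_r$. Suppose also that either $r=1$, with $m$ arbitrary, or $m/n\to0$. Then $\Pr\{G>0\}\to1$.*

*(b) Suppose $t/n\to\varepsilon\in(\varepsilon_r,1)$, with $m\ge r$ arbitrary. There are matrices $X$ of rank $r$, with exactly $t$ active columns, for which $\Pr\{G<0\}\to1$.*

The regime $m\ll n$ is that of the methylation data in [1], where $m=686$ and $n=103{,}638$.

Failure also occurs at a fixed signal strength. It is caused by strong signals, and weak signals are safe. Let $x_*(\beta)$ be the unique solution $x>\beta^{1/4}$ of
$$2x^2(x^4-\beta)=(x^2+\beta)^2 .$$

**Theorem 3. The sharp signal threshold.** *Let $r=1$, $m/n\to\beta\in(0,\infty)$ and $X=\sqrt n\,x\,\mathbf a\mathbf b^\top$, with unit vectors $\mathbf a,\mathbf b$ and fixed $x>0$.*

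*(a) If $x\le x_*(\beta)$ and $\limsup t/n<1$, then $\Pr\{G>0\}\to1$.*

*(b) If $x>x_*(\beta)$, there is $\varepsilon'<1$ such that $\Pr\{G<0\}\to1$ whenever $t/n\to\varepsilon\in(\varepsilon',1)$ and $b_1=\dots=b_t=t^{-1/2}$.*

For square matrices $x_*=\frac12\sqrt{3+\sqrt{17}}\approx1.33$. So every strength $x>\sqrt3$ covered by [1] admits a failure at some sparsity level.

**Theorem 4. At large rank, every sparsity fraction is safe.** *Suppose $m=O(n)$, $r\to\infty$, $\operatorname{rank}X=o(n)$ and $\limsup t/n<1$. Then $G/\Omega\to1$ in probability, and so $\Pr\{G>0\}\to1$. Moreover, $\varepsilon_r\to1$ as $r\to\infty$.*

## 5 Numerical study

For $r=1$, write $T=\tau^2$ and $s=\theta^2$. In terms of the standard normal density $\varphi$ and distribution function $\Phi$,
$$q=2\Phi(-\tau),\qquad F_3(0)=1-q-2\tau\varphi(\tau),\qquad F_1(s)=\Phi(\tau-\theta)-\Phi(-\tau-\theta),$$
$$\ell(s)=(\theta^2-1)F_1(s)-(\theta-\tau)\varphi(\theta-\tau)+(\theta+\tau)\varphi(\theta+\tau).$$
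By Lemma 6 below, each $\tau$ has exactly one $\theta>0$ that gives equality in (3). Hence (4) is a minimization in one variable.

| $\tau$ | 1.0 | 1.2 | 1.3 | 1.33 | 1.4 | 1.5 | 1.7 |
|---|---|---|---|---|---|---|---|
| $\theta$ | 1.36 | 1.67 | 1.88 | 1.95 | 2.13 | 2.44 | 3.29 |
| $q/(q+F_1)$ | 0.474 | 0.421 | 0.408 | 0.407 | 0.411 | 0.436 | 0.616 |

At $(\theta,\tau)=(2,1.35)$ the two sides of (3) are $2.2035$ and $2.2029$, and the fraction in (4) is $0.4074$. Thus $\varepsilon_1<0.408$. That the minimum equals $0.407$ to three digits is a numerical finding, which no proof uses.

## 6 Proof setup and useful lemmas

Let $B$ be an $n$-by-$k$ matrix with orthonormal columns such that $X=XBB^\top$ and its rows $\mathbf b_j^\top$ vanish for $j\in N$. Unless stated otherwise, $k=\operatorname{rank}X$. Define
$$\Pi=I-BB^\top,\qquad M=U^\top YB,\qquad L=U^\top XB,\qquad R=U^\top Z\Pi .$$
Then
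$$U^\top[Y]_j=M\mathbf b_j+[R]_j,\qquad U^\top[X]_j=L\mathbf b_j,\tag{5}$$
so $G$ and $\Omega$ are functions of $(M,L,R)$. We begin with a standard symmetry; compare [9] and [1, Lemma 1].

**Lemma 1. Rotation invariance.** Let $O$ be uniform among the orthogonal matrices with $OB=B$, independently of $Z$. Then $(M,L,RO)$ has the same law as $(M,L,R)$.

The next two lemmas replace the perturbation bounds of [1]. Neither needs a spectral gap.

**Lemma 2. The oracle gain is large and evenly spread.**

(i) $\Omega$ is bounded below by a $\chi^2_{r(n-t)}$ variable.

(ii) Let $t\le\varepsilon n\le n/2$ and $\delta=8\varepsilon(\log(1/\varepsilon)+3)$. With probability at least $1-e^{-\varepsilon n}$, every $J\subset N$ with $|J|\le t$ satisfies $\|U^\top[Z]_J\|_F^2\le\delta\Omega$.

**Lemma 3. The projected noise is aligned with the data.** With probability at least $1-3e^{-n/2}$, there are $\kappa_1,\dots,\kappa_r\ge0$ such that $\|Z^\top\mathbf u_i-\kappa_iY^\top\mathbf u_i\|\le13\sqrt n$ for all $i\le r$.

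For the sharp thresholds we make the picture of Section 3 precise. The randomness of $U$ appears as a shrinkage factor $\gamma$.

**Lemma 4. Reduction to a sequence model.** Fix $r$. Suppose $\operatorname{rank}X\le r$, $\limsup t/n<1$, and either $r=1$ or $m/n\to0$. Then, jointly in law over all $j$,
$$U^\top[Y]_j=\omega(\boldsymbol\theta_j+\mathbf g_j+\boldsymbol\xi_j),\qquad U^\top[X]_j=\omega(\gamma\boldsymbol\theta_j+\boldsymbol\xi'_j).$$
Here $\omega>0$, $\gamma\in[0,1]$ and the $\boldsymbol\theta_j$ are random, with $\boldsymbol\theta_j=0$ on $N$. The $\mathbf g_j$ are i.i.d. $\mathcal N(0,I_r)$ and independent of $(\gamma,\boldsymbol\theta)$, and
$$\sum_j\big(\|\boldsymbol\xi_j\|^2+\|\boldsymbol\xi_j'\|^2\big)=o_P(n).\tag{6}$$
In the setting of Theorem 3 we also have, in probability,
$$\gamma\to\frac{x^2}{x^2+\beta},\qquad\frac1n\sum_j\theta_j^2\to\lambda:=\frac{(x^4-\beta)_+}{x^2+\beta}.\tag{7}$$

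**Lemma 5. The limiting gain.** Fix $r$, and let $t/n\to\varepsilon\in(0,1)$ and $\gamma_n\to\gamma\in[0,1]$. Let the $\boldsymbol\theta_j$ be deterministic and zero on $N$. Suppose the empirical law of $(\|\boldsymbol\theta_j\|^2)_{j\in S}$ converges weakly to $\mu$ on $[0,\infty]$. Let the $\mathbf g_j$ be i.i.d. $\mathcal N(0,I_r)$, and let $\boldsymbol\xi,\boldsymbol\xi'$ be any random vectors obeying (6).

Put $\mathbf V_j=\boldsymbol\theta_j+\mathbf g_j+\boldsymbol\xi_j$, let $D$ index the $n-t$ smallest $\|\mathbf V_j\|$, and set
$$\Psi=\sum_{j\in D}\big(\|\mathbf V_j\|^2-2\langle\mathbf V_j,\gamma_n\boldsymbol\theta_j+\boldsymbol\xi'_j\rangle\big).$$
Then $\Psi/n$ converges in probability to a constant $\Lambda(\varepsilon,\gamma,\mu)$. If $\mu=\delta_\infty$, then $\Lambda=(1-\varepsilon)r$. Otherwise
$$\Lambda=(1-\varepsilon)rF_{r+2}(0)+\varepsilon\int\big[(r-2\gamma s)F_{r+2}(s)+sF_{r+4}(s)\big]\,d\mu(s),\tag{8}$$
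where $T$ is the unique solution of
$$\varepsilon\int F_r\,d\mu=(1-\varepsilon)q.\tag{9}$$
The integrands are taken to be zero at $s=\infty$.

The last lemma reduces the search over all $\mu$ to point masses.

**Lemma 6. Columns of equal size are least favorable.** Fix $r$ and $T$. Then $\ell(s)=\psi(F_r(s))$ for a continuous, strictly concave function $\psi$ on $[0,F_r(0)]$ with $\psi(0)=0$. The ratio $\ell(s)/F_r(s)$ increases strictly to $\infty$ with $s$.

## 7 Proofs

The lemmas are proved in the Supporting Information at the end of the paper.

**Proof of Theorem 1.** We use the bound $\Pr\{\chi^2_d<d-2\sqrt{du}\}\le e^{-u}$ of [10, Lemma 1]. With $u=\varepsilon n$, Lemma 2(i) gives
$$\Omega\ge r(n-t)-2n\sqrt{r\varepsilon}\ge(1-3\sqrt\varepsilon)rn\ge rn/2 .$$
This bound, Lemma 2(ii) and Lemma 3 hold together with probability at least $1-5e^{-\varepsilon n}$. We work on that event.

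Let $I=D\cap S$ be the missed columns and $J=N\setminus D$ the retained zero columns. Then $|I|=|J|\le t$, and every score in $I$ is at most every score in $J$. Hence
$$\|U^\top[Y]_I\|_F^2\le\|U^\top[Z]_J\|_F^2\le\delta\Omega .$$
Substituting $X=Y-Z$ in the terms of (1) with $j\in I$ gives
$$G=\Omega-\|U^\top[Z]_J\|_F^2-\|U^\top[Y]_I\|_F^2+2\sum_{i=1}^r\big\langle[Y]_I^\top\mathbf u_i,[Z]_I^\top\mathbf u_i\big\rangle .$$
Since $\kappa_i\ge0$, Lemma 3 bounds the $i$-th inner product below by $-13\sqrt n\,\|[Y]_I^\top\mathbf u_i\|$. By Cauchy–Schwarz, the sum of the inner products is at least $-13\sqrt{rn\delta\Omega}$. Using $rn\le2\Omega$, we obtain
$$G\ge\big(1-2\delta-26\sqrt{2\delta}\big)\Omega .$$
This proves the first assertion. The second follows by taking $\varepsilon=c_0$ small enough. ∎

**Combining Lemmas 4 and 5.** The next two proofs share a conditioning step. Assume the hypotheses of Lemma 4, so that $G=\omega^2\Psi$ by (1), and let $t/n\to\varepsilon\in(0,1)$. Suppose that $\Pr\{G\le0\}\ge p>0$ along a subsequence.

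Choose $\eta_n\to0$ such that the sum in (6) exceeds $\eta_nn$ with probability at most $\eta_n^2$. Given $(\gamma,\boldsymbol\theta)$, the conditional probability of this event is at most $\eta_n$, except on a set of probability at most $\eta_n$. The conditional probability of $\{G\le0\}$ is at least $p/2$ on a set of probability at least $p/2$. For large $n$ we can therefore fix a value of $(\gamma,\boldsymbol\theta)$ with both properties. In the setting of Theorem 3, these values can also be chosen to obey (7).

Conditioning does not change the law of the $\mathbf g_j$. By compactness, Lemma 5 applies along a further subsequence, and it yields a limit with $\Lambda(\varepsilon,\gamma,\mu)\le0$.

Thus $\Pr\{G>0\}\to1$ if all such limits have $\Lambda>0$. In the same way, $\Pr\{G<0\}\to1$ if they all have $\Lambda<0$.

**Proof of Theorem 2.** Harmful pairs exist by Lemma 6, so $\varepsilon_r<1$. The bound $\varepsilon_r\ge c_0$ follows from (b) and Theorem 1.

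(a) By Theorem 1 and passage to subsequences, we may assume $t/n\to\varepsilon\in(0,\varepsilon_r)$. We show that $\Lambda(\varepsilon,\gamma,\mu)>0$ for all $\gamma\in[0,1]$ and all $\mu$. This is clear for $\mu=\delta_\infty$.

Otherwise, let $T$ solve (9), and choose $\bar s<\infty$ with $F_r(\bar s)=\int F_r\,d\mu$. Lemma 6 and Jensen's inequality give $\int\ell\,d\mu\le\ell(\bar s)$. Since (8) is nonincreasing in $\gamma$,
$$\Lambda\ge(1-\varepsilon)rF_{r+2}(0)-\varepsilon\ell(\bar s)=(1-\varepsilon)q\left[\frac{rF_{r+2}(0)}q-\frac{\ell(\bar s)}{F_r(\bar s)}\right].\tag{10}$$
If the bracket were nonpositive, Lemma 6 would make $(s,T)$ harmful for every $s>\bar s$. Letting $s\downarrow\bar s$ would give $\varepsilon_r\le q/(q+F_r(\bar s))=\varepsilon$, a contradiction.

(b) Choose a harmful pair with $q/(q+F_r(s))<\varepsilon$, and increase $s$ until this fraction equals $\varepsilon$. The pair stays harmful by Lemma 6. Equality holds in (10) for $\gamma=1$ and $\mu=\delta_s$, so $\Lambda(\varepsilon,1,\delta_s)<0$.

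Let $E=(\mathbf e_1,\dots,\mathbf e_r)$ consist of the first $r$ coordinate vectors of $\mathbb R^m$. Give $X$ the $r$ columns $K\mathbf e_1,\dots,K\mathbf e_r$ and $t-r$ further columns equal to $\sqrt s\,\mathbf e_1$.

Fix $n$ and $Z$, and let $K\to\infty$. Then $YY^\top/K^2\to EE^\top$, so $UU^\top\to EE^\top$, and the first $r$ columns are eventually retained. The other scores converge to $\|E^\top[Y]_j\|^2$, which are almost surely distinct. By (1), $G$ converges almost surely to the variable $\Psi$ of Lemma 5 for $n-r$ vectors, of which $t-r$ have squared mean norm $s$, with $\gamma_n=1$ and $\boldsymbol\xi=\boldsymbol\xi'=0$.

Choose $K=K_n$ so large that $\Pr\{|G-\Psi|>1\}\le1/n$. Then $G/n\to\Lambda(\varepsilon,1,\delta_s)<0$ in probability. ∎

**Proof of Theorem 3.** Put $\gamma=x^2/(x^2+\beta)$. The product $\gamma\lambda$ vanishes for $x\le\beta^{1/4}$ and then increases strictly to $\infty$. So $x_*$ is well defined, and $x\le x_*$ is equivalent to $2\gamma\lambda\le1$.

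(a) Again we may assume $t/n\to\varepsilon\in(0,1)$. For a limit $\mu$, put $\nu=(1-\varepsilon)\delta_0+\varepsilon\mu$. By (7) and Fatou's lemma, $\int s\,d\nu\le\lambda$. Since $F_3$ is decreasing, Chebyshev's association inequality gives $\int sF_3\,d\nu\le\int s\,d\nu\int F_3\,d\nu$. Hence (8) yields
$$\Lambda\ge\Big(1-2\gamma\int s\,d\nu\Big)\int F_3\,d\nu+\int sF_5\,d\nu .$$
Both terms are nonnegative. The first is positive if $\nu=\delta_0$, and the second is positive otherwise.

(b) The $\theta_j$ constructed in Lemma 4 are proportional to the $b_j$. By (7), the only possible limit is $\mu=\delta_s$ with $s=\lambda/\varepsilon$. As $\varepsilon\uparrow1$ we have $s\to\lambda$, and (9) forces $T\to0$. The Poisson mixture formula (12) below then gives $F_3(s)/F_3(0)\to e^{-\lambda/2}$ and $F_5(s)/F_3(0)\to0$. Therefore
$$\frac{\Lambda(\varepsilon,\gamma,\delta_s)}{F_3(0)}\longrightarrow(1-2\gamma\lambda)e^{-\lambda/2}<0 ,$$
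and $\Lambda<0$ for all $\varepsilon$ close enough to $1$. ∎

**Proof of Theorem 4.** By Lemma 1 we may compute $G$ and $\Omega$ from $(M,L,RO)$. Condition on $Z$. We may assume $\|Z\|=O(\sqrt n)$, by (11) below. Put
$$\mathbf r_j=[RO]_j,\quad\mathbf p_j=M\mathbf b_j,\quad\mathbf l_j=L\mathbf b_j,\quad\mathbf V_j=\mathbf p_j+\mathbf r_j,\quad A=\frac{\|R\|_F^2}{n-k}=O(r).$$
The vector $\mathbf r_j$ has the law of $(1-\|\mathbf b_j\|^2)^{1/2}R\mathbf h$, where $\mathbf h$ is uniform on the unit sphere in the range of $\Pi$. For any unit vector $\mathbf e$, the moments of the uniform law give
$$\mathbb E\|R\mathbf h\|^2=A,\qquad\operatorname{Var}\|R\mathbf h\|^2\le\frac{2r\|R\|^4}{(n-k)^2}=O(r),\qquad\mathbb E\langle\mathbf e,R\mathbf h\rangle^2\le\frac{\|R\|^2}{n-k}=O(1).$$
Since $\sum_j\|\mathbf b_j\|^2=k$, it follows that
$$\sum_j\big|\|\mathbf r_j\|^2-A\big|=O_P(n\sqrt r+rk)=o_P(rn).$$
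As $|D|=|N|$, this implies $\sum_D\|\mathbf r_j\|^2=\Omega+o_P(rn)$.

Let $z_j$ and $z'_j$ be the components of $\mathbf r_j$ along the directions of $\mathbf p_j$ and $\mathbf l_j$, with the value zero if the direction is undefined. Then $\sum_j(z_j^2+z_j'^2)=O_P(n)$, and
$$\|\mathbf V_j\|^2\ge\tfrac12\|\mathbf p_j\|^2-2z_j^2+\|\mathbf r_j\|^2.$$
Because $D$ contains the smallest scores,
$$\Omega=\sum_N\|\mathbf V_j\|^2\ge\sum_D\|\mathbf V_j\|^2\ge\Omega+\tfrac12\sum_D\|\mathbf p_j\|^2-o_P(rn).$$
So $\sum_D\|\mathbf p_j\|^2=o_P(rn)$ and $\sum_D\|\mathbf V_j\|^2=\Omega-o_P(rn)$.

Next, $\sum_j\|\mathbf p_j-\mathbf l_j\|^2=\|U^\top ZB\|_F^2\le r\|Z\|^2$, so $\sum_D\|\mathbf l_j\|^2=O_P(rn)$. Consequently
$$\Big|\sum_D\langle\mathbf l_j,\mathbf V_j\rangle\Big|\le\Big(\sum_D\|\mathbf l_j\|^2\Big)^{1/2}\Big[\Big(\sum_D\|\mathbf p_j\|^2\Big)^{1/2}+\Big(\sum_jz_j'^2\Big)^{1/2}\Big]=o_P(rn).$$
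By (1), $G=\Omega+o_P(rn)$. By Lemma 2(i), $\Omega\ge r(n-t)/2$ with probability tending to one. Hence $G/\Omega\to1$.

Finally, suppose $\varepsilon_r<\varepsilon<1$ for infinitely many $r$. For each such $r$, Theorem 2(b) supplies $m=n\ge r^2$ and a rank-$r$ signal with $t=\lfloor\varepsilon n\rfloor$ and $\Pr\{G<0\}\ge1/2$. This contradicts what we have just proved. ∎

## 8 Conclusion

Under Gaussian noise, ReFACTor improves on TSVD for every matrix in which at most a small constant fraction of the columns are active. In rank one, the largest admissible fraction is $\varepsilon_1$. Beyond it, the loss on missed active columns can exceed the gain on the zero columns.

Some questions remain. Our proof gives a small value of $c_0$, which we have not optimized. For fixed $r\ge2$ and $m$ at least of order $n$, we locate the threshold only within $[c_0,\varepsilon_r]$. We have not treated non-Gaussian noise, or the variants of ReFACTor in [1] that normalize the scores or recompute the SVD.

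## Supporting Information: proofs of the lemmas

We use the following bounds [11, Theorem II.13]. If $\Gamma$ is an $a$-by-$b$ standard Gaussian matrix with $a\ge b$, and $u>0$, then
$$\Pr\{\sigma_{\max}(\Gamma)>\sqrt a+\sqrt b+u\}\le e^{-u^2/2},\qquad\Pr\{\sigma_{\min}(\Gamma)<\sqrt a-\sqrt b-u\}\le e^{-u^2/2}.\tag{11}$$

**Proof of Lemma 1.** We have $XO=X$, so $YO=X+ZO$ has the law of $Y$. Replacing $Y$ by $YO$ preserves $YY^\top$ and $YB$, and hence $U$, $M$ and $L$. Since $O$ commutes with $\Pi$, it replaces $R$ by $RO$. ∎

**Proof of Lemma 2.** (i) Let $P=UU^\top$. Let $P_0$ be a rank-$r$ orthogonal projection maximizing $\|P_0[Y]_S\|_F$, chosen as a function of $[Y]_S$. Then
$$\|PY\|_F^2\ge\|P_0Y\|_F^2\qquad\text{and}\qquad\|P[Y]_S\|_F^2\le\|P_0[Y]_S\|_F^2.$$
Subtracting gives $\Omega\ge\|P_0[Z]_N\|_F^2$. The right side is $\chi^2_{r(n-t)}$, because $P_0$ is independent of $[Z]_N$.

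(ii) Apply Lemma 1 with $B$ consisting of the first $t$ coordinate vectors, and condition on $Z$. Put $d=n-t$. By the SVD of $R$,
$$\frac{\|[RO]_J\|_F^2}{\|R\|_F^2}=\sum_iw_i\|(\mathbf h_i)_J\|^2 .$$
Here the weights $w_i\ge0$ are fixed and sum to one, and each $\mathbf h_i$ is marginally uniform on the unit sphere of $\mathbb R^N$.

Fix $|J|=t$. For a standard Gaussian $\mathbf g\in\mathbb R^N$ and $\mathbf h=\mathbf g/\|\mathbf g\|$, we have $\mathbb E[\|\mathbf g_J\|^2\mid\mathbf h]=d\|\mathbf h_J\|^2$. Two applications of Jensen's inequality give
$$\mathbb E\exp\Big(\frac d4\sum_iw_i\|(\mathbf h_i)_J\|^2\Big)\le\mathbb E\exp\Big(\frac d4\|\mathbf h_J\|^2\Big)\le\mathbb Ee^{\chi^2_t/4}=2^{t/2}.$$
There are at most $(e/\varepsilon)^{\varepsilon n}$ such sets $J$, and $d\ge n/2$. So the failure probability is at most
$$(e/\varepsilon)^{\varepsilon n}\,2^{\varepsilon n/2}\,e^{-\delta n/8}\le e^{-\varepsilon n}.$$
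Every smaller subset of $N$ is contained in one of size $t$. ∎

**Proof of Lemma 3.** We use (11) with $u=\sqrt n$. If $m\le17n$, then $\|Z\|\le(\sqrt{17}+2)\sqrt n$ with the required probability, and we take $\kappa_i=0$.

Otherwise put $m'=m-n>16n$. After a deterministic rotation of $\mathbb R^m$, the last $m'$ rows of $X$ vanish. Split $Z$ into its first $n$ rows $Z'$ and its last $m'$ rows $Z''$, and split $\mathbf u_i$ in the same way. With probability at least $1-3e^{-n/2}$, we have $\|Z'\|\le3\sqrt n$, and all singular values of $Z''$ lie within $2\sqrt n$ of $\sqrt{m'}$. On this event
$$\|Z''^\top Z''-m'I\|\le5\sqrt{m'n},\qquad y_i\ge\sigma_{\min}(Z'')\ge\sqrt{m'}/2 .$$
From $Y\mathbf v_i=y_i\mathbf u_i$ we get $\mathbf u_i''=Z''\mathbf v_i/y_i$. Since $Y^\top\mathbf u_i=y_i\mathbf v_i$,
$$Z^\top\mathbf u_i-\frac{m'}{y_i^2}Y^\top\mathbf u_i=Z'^\top\mathbf u_i'+\frac{(Z''^\top Z''-m'I)\mathbf v_i}{y_i}.$$
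The right side has norm at most $3\sqrt n+10\sqrt n$. ∎

**Proof of Lemma 4.** By polar decomposition, $RO=(RR^\top)^{1/2}H^\top$, where $H$ is a uniform orthonormal $r$-frame in the range of $\Pi$, independent of $Z$. We may realize it as
$$H=\Pi\Gamma(\Gamma^\top\Pi\Gamma)^{-1/2},$$
where $\Gamma$ is an $n$-by-$r$ standard Gaussian matrix, independent of $Z$, with rows $\mathbf g_j^\top$. Since $\|\Gamma-\Pi\Gamma\|_F^2\sim\chi^2_{kr}$ and $\Gamma^\top\Pi\Gamma/n\to I_r$, we have $\|\sqrt nH-\Gamma\|_F^2=o_P(n)$.

By (5) and Lemma 1, the representation holds with $\boldsymbol\theta_j=M\mathbf b_j/\omega$ once we find functions $\omega>0$ and $\gamma\in[0,1]$ of $Z$ such that
$$\frac{RR^\top}{n\omega^2}\to I_r\ \text{ in probability},\qquad\frac{\|L-\gamma M\|_F}{\omega}=o_P(\sqrt n).$$

*The case $m/n\to0$.* Take $\omega=\gamma=1$. By (11), $\|Z\Pi Z^\top/n-I_m\|\to0$ in probability. Also $\|L-M\|_F\le\|ZB\|_F=O_P(\sqrt m)$.

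*The case $r=1$.* Take $\omega^2=\|R\|^2/n$. Then $\omega^2\ge\Omega/n$, so $1/\omega=O_P(1)$ by Lemma 2(i). If $X=0$, take $\gamma=1$. Otherwise write $X=\boldsymbol\alpha\mathbf b^\top$ with $\|\mathbf b\|=1$, and put
$$\mathbf z=Z\mathbf b,\qquad\mathbf w=\boldsymbol\alpha+\mathbf z,\qquad\gamma_0=\frac{\langle\boldsymbol\alpha,\mathbf w\rangle}{\|\mathbf w\|^2},\qquad\boldsymbol\alpha_\perp=\boldsymbol\alpha-\gamma_0\mathbf w .$$
Let $\gamma$ be the point of $[0,1]$ nearest to $\gamma_0$. As $L=\langle\mathbf u_1,\boldsymbol\alpha\rangle$ and $M=\langle\mathbf u_1,\mathbf w\rangle$,
$$|L-\gamma M|\le|\langle\mathbf u_1,\boldsymbol\alpha_\perp\rangle|+|\gamma-\gamma_0|\,\|\mathbf w\| .$$
We show that both terms are $O_P(1)$.

The first term vanishes if $m=1$. For $m\ge2$, note that $\boldsymbol\alpha_\perp$ is the projection of $-\mathbf z$ on $\mathbf w^\perp$. In $YY^\top=\mathbf w\mathbf w^\top+Z\Pi Z^\top$, the second summand is orthogonally invariant and independent of $\mathbf w$. Given $\mathbf w$, the law of $\mathbf u_1\mathbf u_1^\top$ is thus invariant under orthogonal maps fixing $\mathbf w$. Hence
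$$\mathbb E\langle\mathbf u_1,\boldsymbol\alpha_\perp\rangle^2\le\frac{\mathbb E\|\mathbf z\|^2}{m-1}\le2.$$

For the second term, let $\mathbf a=\boldsymbol\alpha/\|\boldsymbol\alpha\|$ and $\zeta=\langle\mathbf a,\mathbf z\rangle\sim\mathcal N(0,1)$. If $\gamma_0<0$, then $\|\boldsymbol\alpha\|+\zeta<0$, so $|\gamma_0|\|\mathbf w\|\le\|\boldsymbol\alpha\|\le|\zeta|$. If $\gamma_0>1$, then
$$(\gamma_0-1)\|\mathbf w\|^2=-\langle\mathbf z,\mathbf w\rangle=-\zeta\langle\mathbf a,\mathbf w\rangle-\|\mathbf z-\zeta\mathbf a\|^2\le|\zeta|\,\|\mathbf w\| .$$
In every case the second term is at most $|\zeta|$.

*The limits (7).* The law of large numbers gives $\gamma_0\to x^2/(x^2+\beta)$. With $c=\langle\mathbf v_1,\mathbf b\rangle$, we have
$$\frac1n\sum_j\theta_j^2=\frac{M^2}{\|R\|^2}=\frac{c^2}{1-c^2}.$$
By [12, Section 3.1], applied to $Y^\top$ if $m>n$, $c^2$ converges to $(x^4-\beta)_+/(x^4+x^2)$. This gives the limit $\lambda$. ∎

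**Proof of Lemma 5.** Regard families of $n$ vectors as elements of $\mathbb R^{rn}$. Put $\tilde{\mathbf V}_j=\mathbf V_j1_{j\in D}$ and $\mathbf W_j=\boldsymbol\theta_j+\mathbf g_j$. Then
$$\Psi=(1-2\gamma_n)\|\tilde{\mathbf V}\|^2+2\gamma_n\langle\mathbf g,\tilde{\mathbf V}\rangle+2\langle\gamma_n\boldsymbol\xi-\boldsymbol\xi',\tilde{\mathbf V}\rangle .$$
We have $\|\tilde{\mathbf V}\|^2\le\sum_N\|\mathbf V_j\|^2=O_P(n)$, so the last term is $o_P(n)$. In the other two terms we may replace $\tilde{\mathbf V}$, at a cost of $o_P(n)$, by any $\tilde{\mathbf W}$ with $\|\tilde{\mathbf V}-\tilde{\mathbf W}\|^2=o_P(n)$.

For each fixed $T$, Chebyshev's inequality shows that the fraction of indices with $\|\mathbf W_j\|^2\le T$ converges in probability to
$$Q(T)=(1-\varepsilon)F_r(0)+\varepsilon\int F_r\,d\mu .$$
The two summands are the limiting contributions of $N$ and $S$, and both are continuous in $T$. For each $\eta>0$, only $o_P(n)$ indices have $\|\boldsymbol\xi_j\|>\eta$. So the same limits hold for the $\mathbf V_j$.

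*The case $\mu\ne\delta_\infty$.* The function $Q$ increases strictly from $0$ to a limit above $1-\varepsilon$. So $Q(T)=1-\varepsilon$, which is (9), has a unique solution $T$. It follows that $\max_D\|\mathbf V_j\|^2\to T$ in probability, and that $D$ differs from $D'=\{j:\|\mathbf W_j\|^2\le T\}$ in $o_P(n)$ indices.

Take $\tilde{\mathbf W}_j=\mathbf W_j1_{j\in D'}$. With probability tending to one,
$$\|\tilde{\mathbf V}-\tilde{\mathbf W}\|^2\le\|\boldsymbol\xi\|^2+(T+1)|D\triangle D'|=o_P(n).$$
Therefore
$$\Psi=\sum_j\big[(1-2\gamma)\|\tilde{\mathbf W}_j\|^2+2\gamma\langle\mathbf g_j,\tilde{\mathbf W}_j\rangle\big]+o_P(n).$$
The summands are independent and have uniformly bounded variances. The $j$-th one equals $\|\tilde{\mathbf W}_j\|^2-2\gamma\langle\boldsymbol\theta_j,\tilde{\mathbf W}_j\rangle$. By (2), its mean is the integrand of (8) at $s=\|\boldsymbol\theta_j\|^2$. That integrand is continuous on $[0,\infty]$, and (8) follows.

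*The case $\mu=\delta_\infty$.* For any $T$, either all discarded scores are at most $T$, or all retained scores exceed $T$. Hence
$$|D\cap S|=|N\setminus D|\le\#\{j\in S:\|\mathbf V_j\|^2\le T\}+\#\{j\in N:\|\mathbf V_j\|^2>T\}.$$
Divided by $n$, the right side tends to $(1-\varepsilon)q$, which is arbitrarily small for large $T$. Thus $|N\setminus D|=o_P(n)$, and uniform integrability gives $\sum_{N\setminus D}\|\mathbf g_j\|^2=o_P(n)$. Consequently
$$\sum_{D\cap S}\|\mathbf V_j\|^2\le\sum_{N\setminus D}\|\mathbf V_j\|^2=o_P(n).$$
We may take $\tilde{\mathbf W}_j=\mathbf g_j1_{j\in N}$, which gives $\Psi=\sum_N\|\mathbf g_j\|^2+o_P(n)$. ∎

**Proof of (2) and Lemma 6.** Let $f_d(s)$ be the density of $\chi^2_d(s)$ at $T$. With $\pi_i=e^{-s/2}(s/2)^i/i!$,
$$F_d(s)=\sum_{i\ge0}\pi_iF_{d+2i}(0),\qquad f_d(s)=\sum_{i\ge0}\pi_if_{d+2i}(0).\tag{12}$$
The central distributions satisfy $F_d(0)-F_{d+2}(0)=2f_{d+2}(0)$ and $Tf_d(0)=d\,f_{d+2}(0)$. Together with $2i\pi_i=s\pi_{i-1}$, these give
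$$F_d-F_{d+2}=2f_{d+2},\qquad F_d'=-f_{d+2},\qquad Tf_d=d\,f_{d+2}+sf_{d+4},\tag{13}$$
where the prime denotes $\partial/\partial s$.

The first identity in (2) follows from
$$\mathbb E[\mathbf W-\boldsymbol\theta;\|\mathbf W\|^2\le T]=\nabla_{\boldsymbol\theta}F_r=\boldsymbol\theta(F_{r+2}-F_r).$$
The second follows by integrating the last identity of (13) in $T$.

By (13), $F_r$ decreases strictly in $s$. Both $F_r(s)$ and $\ell(s)$ tend to zero as $s\to\infty$. So $\psi$ is well defined and continuous, with $\psi(0)=0$. Again by (13),
$$\ell'=2F_{r+2}-F_{r+4}-(2s-r)f_{r+4}+sf_{r+6}=F_{r+2}+Tf_{r+2}-2sf_{r+4}.$$
Define
$$w_i(s)=\frac{\pi_if_{r+2+2i}(0)}{f_{r+2}(s)},\qquad\rho_i=\frac{F_{r+2+2i}(0)}{f_{r+2+2i}(0)}=\int_0^T(u/T)^{r/2+i}e^{(T-u)/2}\,du .$$
The $w_i(s)$ sum to one, and
$$\psi'(F_r(s))=-\frac{\ell'(s)}{f_{r+2}(s)}=-T+\sum_{i\ge0}w_i(s)\,(4i-\rho_i).$$

The sequence $\rho_i$ decreases, so $4i-\rho_i$ increases strictly to $\infty$. The weights form an exponential family with parameter $\log s$ and statistic $i$. The derivative of the last sum in $\log s$ is therefore the covariance of $i$ and $4i-\rho_i$ under these weights, which is positive. The sum also tends to $\infty$ with $s$, because each fixed weight tends to zero.

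Since $F_r$ is decreasing, $\psi'$ is strictly decreasing and $\psi'(0+)=\infty$. So $\psi$ is strictly concave, and $\psi(p)/p$ increases strictly to $\infty$ as $p\downarrow0$. ∎
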